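# Uniqueness and Stability in ∞-Wasserstein Transport via Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ∞-Wasserstein distance depends only on the longest displacement, so it usually has many optimal plans. Champion, De Pascale and Juutinen (2008) singled out the infinitely cyclically monotone plans. For an absolutely continuous source, they proved that such a plan is unique when the target is purely atomic, and left the general case open. We prove uniqueness for every target, every strictly convex norm, and every source that vanishes on Lipschitz graphs. Our approach treats cyclical monotonicity as an adversarial risk and regularizes it with a $\phi$-divergence, in a form resembling that of Wang, Gao and Xie in adversarial training. Whenever two plans differ, we construct an attack of bounded density against one of them. Consequently, $L^p$-optimal plans and their $\phi$-divergence regularizations converge to a single map as $p\to\infty$. For the Euclidean norm and bounded source densities, we obtain doubly logarithmic convergence and stability estimates that are uniform in the target. We also show that no Hölder stability estimate is possible.

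## 1. Introduction

In many transport problems the relevant cost is the largest distance that any mass has to travel. Examples include bottleneck matching and adversarial attacks with a fixed perturbation radius. For probability measures $\mu,\nu$ on $\mathbb R^d$ and a norm $\|\cdot\|$, this leads to

$$
\mathcal W_\infty(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\ \operatorname{ess\,sup}_{\gamma}\|x-y\|, \tag{∞-OT}
$$

where $\Gamma(\mu,\nu)$ is the set of plans with marginals $\mu$ and $\nu$. The objective ignores all displacements below the maximum, so the minimizer is generally far from unique.

Champion, De Pascale and Juutinen [5] proposed a stronger notion of solution. For $k$ pairs $z_i=(x_i,y_i)$, with indices taken modulo $k$, define the *violation*

$$
V_k(z_1,\dots,z_k)=\Big(\max_i\|x_i-y_i\|-\max_i\|x_{i+1}-y_i\|\Big)_+ .
$$

We call $(x_{i+1},y_i)$ the *links* of the cycle. A plan $\gamma$ is *infinitely cyclically monotone* (∞-CM) if

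$$
\sup\big\{V_k(z):\ z\in(\operatorname{supp}\gamma)^k\big\}=0\qquad\text{for all }k. \tag{∞-CM}
$$

For compact supports and the Euclidean norm, [5] shows that ∞-CM plans exist and are exactly the plans all of whose restrictions are optimal. If $\mu$ is absolutely continuous, they are induced by maps. Uniqueness, however, is proved there only for purely atomic $\nu$. For other targets it remained unknown whether (∞-OT) has a canonical map, and whether the $L^p$-optimal maps have a limit as $p\to\infty$. The usual argument of averaging two solutions does not apply, since (∞-CM) is not visibly preserved by averaging.

In this paper we answer both questions. We read (∞-CM) as an adversarial risk: an attacker selects $k$ pairs from the plan and earns $V_k$. This worst case is fragile, because a set of arbitrarily small mass can determine it. Wang, Gao and Xie [11] regularize the analogous supremum in ∞-Wasserstein robust learning by charging the attacker a $\phi$-divergence from a reference measure. The extreme perturbation then becomes a density, and the supremum becomes an optimized certainty equivalent. We define a similar quantity for cycles, with reference measure $\gamma^{\otimes k}$:

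$$
\sup_{\mathbb Q}\ \Big\{\mathbb E_{\mathbb Q}[V_k]-\mathbb D_\phi(\mathbb Q,\gamma^{\otimes k})\Big\}. \tag{Reg-CM}
$$

Our results are as follows.

**Regularized Attack.** If two plans with the same marginals disagree, then (Reg-CM) is bounded away from zero for at least one of them (Theorem 1).

**Uniqueness.** For every target there is exactly one ∞-CM plan, and it is induced by a map (Theorem 2). No compactness or moment condition is needed.

**Selection and Stability.** All approximately monotone plans are close to this map (Theorem 3). This covers $L^p$-optimal plans, $\phi$-divergence regularized plans, and plans computed from perturbed marginals. For the Euclidean norm and bounded source densities, the error is at most a negative power of $\log\log(1/\delta)$, where $\delta$ measures the defect of monotonicity.

**Failure of Hölder Stability.** There is a fixed source with bounded density for which moving the target by $2^{-n}$ can change the map by order $n^{-9}$ in $L^1$ (Theorem 4).

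### Related Work

**Transport with a Supremal Cost.** Jylhä [6] and Brizzi, De Pascale and Kausamo [4] extended the theory of [5] to more general costs. To our knowledge, the uniqueness statements in this literature concern the atoms of the target. Theorem 2 is the analogue for (∞-OT) of McCann's theorem on cyclically monotone maps [7].

**Regularized Transport.** Brizzi, Carlier and De Pascale [3] showed that suitable entropic approximations of (∞-OT) have ∞-CM cluster points. Bernton, Ghosal and Nutz [2] had earlier shown that entropic plans violate ordinary cyclical monotonicity only with small probability. We identify a single limit, give a rate, and allow general divergences.

**Stability and Proof Techniques.** For the quadratic cost and for power costs, the optimal map is Hölder in the target under suitable assumptions on the source [8, 9]. Two ingredients of our proof have precedents. Beiglböck [1] used a stationary process alternating between two plans to prove that cyclical monotonicity implies optimality. The local exchange in Section EC.1 adapts the cone argument used in [5, 6] to show that ∞-CM plans are induced by maps.

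**Notations.** We write $\gamma_x$ for the conditional law of $y$ given $x$ under $\gamma$, and $\mathbb B_\rho$ for the closed ball of radius $\rho$ about the origin. The Euclidean norm is $|\cdot|$. For $\mathbb Q\ll\mathbb P$ we set $\mathbb D_\phi(\mathbb Q,\mathbb P)=\mathbb E_{\mathbb P}[\phi(d\mathbb Q/d\mathbb P)]$, and otherwise the divergence is $+\infty$. The 1-Wasserstein distance is $\mathcal W_1$; on pairs it uses the metric $\|x-x'\|+\|y-y'\|$. A *Lipschitz graph* is the graph, in some orthonormal coordinates, of a Lipschitz function of $d-1$ variables (a point if $d=1$).

## 2. Divergence-Regularized Cyclical Monotonicity

We use (Reg-CM) with the indicator divergence of [11, Example 1], for which $\phi=0$ on $[0,1/\alpha]$ and $\phi=\infty$ elsewhere.

**Definition 1 (Regularized Violation).** For $\alpha\in(0,1)$, let

$$
\mathcal R_{k,\alpha}(\gamma)=\sup\Big\{\mathbb E_{\mathbb Q}[V_k]:\ \mathbb Q\text{ is a probability measure with }\mathbb Q\le\alpha^{-1}\gamma^{\otimes k}\Big\}.
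$$

When $V_k$ is integrable, this is the average value-at-risk $\inf_\tau\{\tau+\alpha^{-1}\mathbb E_{\gamma^{\otimes k}}(V_k-\tau)_+\}$; see [10, 11]. We need only the dual bound at $\tau=0$, which also follows directly from the definition:

$$
\mathcal R_{k,\alpha}(\gamma)\le\alpha^{-1}\,\mathbb E_{\gamma^{\otimes k}}[V_k]. \tag{1}
$$

Our qualitative results use the first assumption below. The rates use the second, which implies the first.

**Assumption 1.** The norm is strictly convex, and $\mu$ gives zero mass to every Lipschitz graph.

**Assumption 2.** The norm is Euclidean, $\mu$ and $\nu$ are supported in $\mathbb B_1$, and $\mu$ has a density bounded by some $K\ge1$.

Under Assumption 2, the constants $c,C>0$ depend only on $(d,K)$ and may change from line to line. The exponents $A,A_1,A_2,\kappa>0$ depend only on $d$.

**Theorem 1 (Regularized Attack).** *Suppose Assumption 1 holds, and let $\gamma,\gamma'\in\Gamma(\mu,\nu)$. Draw $X\sim\mu$ and, given $X$, draw $Y\sim\gamma_X$ and $Y'\sim\gamma'_X$ independently. Suppose that $\mathbb P(\|Y-Y'\|\ge\varepsilon)>\varepsilon$ for some $\varepsilon\in(0,1)$.*

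*(I) There exist $\alpha\in(0,1)$ and an integer $k\le1/\alpha$ such that*

$$
\max\{\mathcal R_{k,\alpha}(\gamma),\ \mathcal R_{k,\alpha}(\gamma')\}\ge\alpha .
$$

*(II) Under Assumption 2, one can take $\alpha\ge\exp(-\exp(C\varepsilon^{-A}))$.*

The proof follows the two plans alternately until the resulting chain nearly returns to its starting point. The longest displacement on this loop belongs to one of the plans, say $\gamma$. The pairs supplied by $\gamma'$ then serve as links that are no longer than this displacement. This is not yet a violation, because ties can occur and the loop does not close exactly. We therefore reroute each link through an additional pair of $\gamma$, drawn from a set of positive mass. These detours produce a strict gain at every link, and the masses of the sets bound the density of the attack. A separation of scales lets us discard the steps that are too small to reroute.

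An ∞-CM plan has zero regularized violation, so Theorem 1 yields our main result. Both proofs are in Section EC.2.

**Theorem 2 (Uniqueness).** *Under Assumption 1, for every probability measure $\nu$ on $\mathbb R^d$ there is exactly one ∞-CM plan in $\Gamma(\mu,\nu)$. It has the form $(\mathrm{id},T_\nu)_\#\mu$ for a Borel map $T_\nu$.*

### 2.1. Discussions

Neither part of Assumption 1 can be dropped.

**Example 1 (A Norm with Flat Faces).** Take the maximum norm on $\mathbb R^2$. Let $\mu$ be uniform on $[0,1]^2$ and $\nu$ uniform on $[3,4]\times[0,1]$. The cost of a pair is then its horizontal displacement. Consider any plan for which this displacement is always $3$. The links of any cycle have average length $3$, so the plan is ∞-CM. There are infinitely many such plans.

**Example 2 (A Source on a Hypersurface).** In the Euclidean plane, let $\mu$ be uniform on $\{0\}\times[0,1]$ and $\nu$ uniform on $\{(\pm1,0)\}$. The cost depends only on $x$, so every plan is ∞-CM.

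**Remark 1 (Role of Regularization).** For two exactly monotone plans, a single violating cycle gives a contradiction, and the size of $\alpha$ is irrelevant. The divergence bound is what extends the argument to the approximate plans of Section 3. For instance, an entropic plan has support $\operatorname{supp}\mu\times\operatorname{supp}\nu$. Its unregularized violation therefore does not decrease as the approximation improves.

## 3. Selection and Stability

Throughout this section, all marginals are supported in $\mathbb B_1$. Inequality (1) suggests measuring monotonicity by an expectation.

**Definition 2 (Approximate Monotonicity).** A plan $\gamma$ is *$\delta$-monotone* if $\mathbb E_{\gamma^{\otimes k}}[V_k]\le k\delta$ for all $k$.

**Theorem 3 (Approximate Plans).** *Let $\mathcal E(\delta)$ be the supremum of $\int\|y-T_\nu(x)\|\,d\gamma$ over all $\delta$-monotone $\gamma\in\Gamma(\mu,\nu)$.*

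*(I) Under Assumption 1, $\mathcal E(\delta)\to0$ as $\delta\to0$.*

*(II) Under Assumption 2,*

$$
\mathcal E(\delta)\le C\,\Omega(\delta),\qquad\text{where }\ \Omega(\delta)=\big(\log\log(e^e+1/\delta)\big)^{-\kappa}.
$$

The next result supplies three families of approximately monotone plans. It requires neither assumption.

**Proposition 1 (Sources of Approximate Monotonicity).** *Let $p\ge1$.*

*(I) Every minimizer $\gamma_p$ of $\int\|x-y\|^p\,d\gamma$ over $\Gamma(\mu,\nu)$ is $(2/p)$-monotone.*

*(II) Let $\phi:\mathbb R_+\to\mathbb R_+$ be convex, with right derivative $\phi'$, and let $\eta>0$. Let $\gamma_{p,\eta}$ be any minimizer of*

$$
\int\|x-y\|^p\,d\gamma+\eta\,\mathbb D_\phi(\gamma,\mu\otimes\nu)
$$

*over $\Gamma(\mu,\nu)$. For every $\sigma\in(0,1]$, it is $\delta$-monotone with*

$$
\delta=\frac2p+4\sigma+\big(\eta\,\Phi(\sigma)\big)^{1/p},\qquad \Phi(\sigma)=\phi'(2/\sigma)-\phi'(\sigma/2).
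$$

*(III) Let $(\tilde X,\tilde Y)$ have an ∞-CM law $\tilde\gamma\in\Gamma(\tilde\mu,\tilde\nu)$, and put $w=\mathcal W_1(\mu,\tilde\mu)+\mathcal W_1(\nu,\tilde\nu)$. Then $(\tilde X,\tilde Y)$ can be coupled with a pair $(X,Y)$ whose law lies in $\Gamma(\mu,\nu)$ and is $2w$-monotone, so that $\mathbb E\|X-\tilde X\|+\mathbb E\|Y-\tilde Y\|=w$. If $\tilde\mu=\mu$, then $X=\tilde X$.*

The proofs are in Section EC.3. Combining the two results gives the following consequences.

**Example 3 ($L^p$ Selection).** Under Assumption 1, the whole family $\gamma_p$ converges to $(\mathrm{id},T_\nu)_\#\mu$ as $p\to\infty$. Under Assumption 2,

$$
\int|y-T_\nu(x)|\,d\gamma_p\le C\,\Omega(1/p).
$$

**Example 4 ($\phi$-Divergence Selection).** Suppose Assumption 1 holds, $p\to\infty$ and $\eta^{1/p}\to0$. Letting $\sigma\to0$ slowly shows that $\gamma_{p,\eta}$ has the same limit, whichever $\phi$ is used. For $\phi(t)=t\log t-t+1$ and for $\phi(t)=(t-1)^2$, the choice $\sigma=1/p$ gives $\Phi(\sigma)^{1/p}\le4$. Under Assumption 2, these two regularizations therefore satisfy

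$$
\int|y-T_\nu(x)|\,d\gamma_{p,\eta}\le C\,\Omega\big(1/p+\eta^{1/p}\big).
$$

**Example 5 (Perturbed Marginals).** Under Assumption 2,

$$
\|T_\nu-T_{\tilde\nu}\|_{L^1(\mu)}\le C\,\Omega\big(\mathcal W_1(\nu,\tilde\nu)\big). \tag{2}
$$

More generally, $\mathcal W_1(\tilde\gamma,(\mathrm{id},T_\nu)_\#\mu)\le C\,\Omega(w)$. Here $\tilde\mu$ and $\tilde\nu$ may be empirical measures.

## 4. Failure of Hölder Stability

In view of the results for finite $p$, one might expect a power of $\mathcal W_1(\nu,\tilde\nu)$ on the right side of (2). This is false, even if the perturbation is measured in $\mathcal W_\infty$.

**Theorem 4 (Logarithmic Lower Bound).** *In the Euclidean plane, there exist a source $\mu$ with bounded density, targets $\nu_n,\tilde\nu_n$, all supported in $\mathbb B_1$, and a constant $c>0$ such that for every $n\ge1$,*

$$
\mathcal W_\infty(\nu_n,\tilde\nu_n)\le2^{-n}\qquad\text{and}\qquad\|T_{\nu_n}-T_{\tilde\nu_n}\|_{L^1(\mu)}\ge c\,n^{-9}.
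$$

In the construction, given in Section EC.4, the parts of the source choose their targets in order, starting with the most distant part. A tiny change in the first choice alters what is left for the second. The discrepancy then grows geometrically over $n$ rounds.

**Remark 2 (Remaining Gap).** In the plane, the worst-case modulus in (2) lies between a negative power of $\log(1/\delta)$ and a negative power of $\log\log(1/\delta)$. We do not determine its exact order.

## 5. Conclusion

We showed that ∞-Wasserstein transport has a unique ∞-CM map for an arbitrary target, and that $L^p$ and $\phi$-divergence approximations all select it. Regularizing the worst-case cycle gives uniqueness and stability through a single construction. The sharp modulus of stability and the sharp rate in $p$ remain open.

---

# Supplementary Material

## EC.1. Preliminaries on Detours

For a link $(x_0,y_0)$ and $g>0$, define the set of *detours with gain $g$*:

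$$
H_g(x_0,y_0)=\Big\{(x,y):\ \max\{\|x-y_0\|,\|x_0-y\|\}\le\max\{\|x-y\|,\|x_0-y_0\|\}-g\Big\}.
$$

Fix $r\in(0,1)$ and $\rho\ge1$. By strict convexity and compactness, there is $\omega\in(0,r]$ such that

$$
\Big\|\frac{u+u'}2\Big\|\le\max\{\|u\|,\|u'\|\}-\omega\qquad\text{whenever }u,u'\in\mathbb B_{4\rho},\ \ \|u-u'\|\ge r/2. \tag{3}
$$

For the Euclidean norm and $\rho=1$, the parallelogram law allows $\omega=r^2/128$.

**Lemma EC.1.** *Let $x_0,y_0,y\in\mathbb B_\rho$ with $\|y_0-y\|\ge r/2$, and let $\lambda\in(0,1]$. If $\|x-x_0-\lambda(y_0-y)\|\le\lambda\omega/4$, then $(x,y)\in H_{\lambda\omega/2}(x_0,y_0)$.*

*Proof.* Put $x^*=x_0+\lambda(y_0-y)$, $u=y-x^*$ and $u'=y_0-x_0$. Then $u,u'\in\mathbb B_{4\rho}$ and $u'-u=(1+\lambda)(y_0-y)$. With $\lambda'=\lambda/(1+\lambda)\in[\lambda/2,1/2]$, we have

$$
y-x_0=(1-2\lambda')u+2\lambda'\frac{u+u'}2,\qquad y_0-x^*=(1-2\lambda')u'+2\lambda'\frac{u+u'}2.
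$$

By (3), both vectors have norm at most $\max\{\|u\|,\|u'\|\}-\lambda\omega$. Thus $(x^*,y)\in H_{\lambda\omega}(x_0,y_0)$. Replacing $x^*$ by $x$ changes each side of the defining inequality by at most $\lambda\omega/4$. ∎

Now fix $\gamma,\gamma'\in\Gamma(\mu,\nu)$, and let $(Y',X,Y)$ be drawn as in Theorem 1. The *size* of a triple $(y',x,y)$ is $\|y-y'\|$. The triple is *$g$-good* if

$$
\gamma\big(H_g(x,y')\big)\ge g\qquad\text{and}\qquad\gamma'\big(H_g(x,y)\big)\ge g.
$$

This is a Borel condition, and it is preserved when $g$ decreases.

**Lemma EC.2.** *Under Assumption 1, for all $r,\theta\in(0,1)$ there is $g(r,\theta)\in(0,r]$ such that*

$$
\mathbb P\big((Y',X,Y)\text{ has size at least }r\text{ and is not }g(r,\theta)\text{-good}\big)\le\theta .
$$

*Under Assumption 2, one can take $g(r,\theta)=c(r\theta)^{A_1}$, independently of $\nu,\gamma,\gamma'$.*

*Proof.* By symmetry, it suffices to bound the failure probability of the condition on $\gamma$ by $\theta/2$.

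Choose $\rho$ so that all three points lie in $\mathbb B_\rho$ with probability at least $1-\theta/4$. Under Assumption 2 take $\rho=1$, so that this probability is one. Partition $\mathbb B_\rho$ into $M$ Borel cells of diameter at most $\omega/24$, and mark one point in each cell.

Consider a triple in $\mathbb B_\rho^3$ of size at least $r$, with $Y$ in a cell $D$ and $Y'$ in a cell $D'$. Let $v$ be the marked point of $D'$ minus that of $D$. Then $\|v\|\ge r/2$. For every $y\in D$, we also have $\|Y'-y\|\ge r/2$ and $\|v-(Y'-y)\|\le\omega/12$. Lemma EC.1 therefore gives

$$
\{x:\|x-X-\lambda v\|\le\lambda\omega/6\}\times D\ \subseteq\ H_{\lambda\omega/2}(X,Y')\qquad\text{for all }\lambda\in(0,1]. \tag{4}
$$

Write $\mu_D=\gamma(\,\cdot\times D)$. It remains to find a ball in (4) with enough $\mu_D$-mass.

*Under Assumption 1.* Let $\mathcal C$ be the union, over $\lambda\in(0,1)$, of the open balls with center $\lambda v$ and radius $\lambda\omega/6$. Set

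$$
F=\{x\in\operatorname{supp}\mu_D:\ (x+\mathcal C)\cap\operatorname{supp}\mu_D=\emptyset\}.
$$

The set $\mathcal C$ contains all sufficiently short vectors of an open cone about $v$, and no two points of $F$ differ by an element of $\mathcal C$. Hence, on each subset of $F$ of small diameter, the coordinate along $v$ is a Lipschitz function of the orthogonal coordinates. It follows that $F$ is covered by countably many Lipschitz graphs, so $\mu(F)=0$.

On the event $Y\in D$, we thus have $X\in\operatorname{supp}\mu_D\setminus F$ almost surely. Some ball in (4) then has positive $\mu_D$-mass, so $\gamma(H_g(X,Y'))\ge g$ for some random $g>0$. By continuity of measure, a small deterministic $g$ works outside a further event of probability $\theta/4$.

*Under Assumption 2.* Take $\omega=r^2/128$ and $M\le Cr^{-2d}$. Let $\lambda_0\in(0,1)$ be chosen below. Cover $\mathbb B_1$ by $M'\le C(\lambda_0\omega)^{-d}$ closed cubes of diameter $\lambda_0\omega/6$. Let $G_D$ be the union of the cubes whose $\mu_D$-mass is at least $\theta/(4MM')$. With probability at least $1-\theta/4$, the point $X$ lies in $G_D$ for the cell $D$ that contains $Y$.

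For each pair of cells as above, set

$$
F=\{x\in G_D\cap\mathbb B_1:\ x+\lambda v\notin G_D\text{ for all }\lambda\in[\lambda_0,1]\}.
$$

A segment parallel to $v$ of length $|v|$ meets $F$ in a set of diameter at most $\lambda_0|v|$. Since $|v|\le2$, every line parallel to $v$ meets $F$ in length at most $4\lambda_0$. Fubini's theorem gives $\mu(F)\le C\lambda_0$. Choose $\lambda_0=c\theta/M^2$, so that these sets together have $\mu$-mass at most $\theta/4$.

If $X\in G_D\setminus F$, one of the cubes forming $G_D$ contains $X+\lambda v$ for some $\lambda\in[\lambda_0,1]$. By (4),

$$
\gamma\big(H_{\lambda_0\omega/2}(X,Y')\big)\ge\frac{\theta}{4MM'}.
$$

Both $\lambda_0\omega/2$ and $\theta/(4MM')$ are at least $c(r\theta)^{A_1}$ for suitable $c\le1$ and $A_1\ge1$. ∎

## EC.2. Proofs of Technical Results in Section 2

*Proof of Theorem 1.* Draw $Y_0\sim\nu$. For $i\ge1$, draw $X_i$ from the conditional law of $x$ given $y=Y_{i-1}$ under $\gamma'$, and then draw $Y_i\sim\gamma_{X_i}$. Thus $(X_i,Y_{i-1})\sim\gamma'$ and $(X_i,Y_i)\sim\gamma$. The *steps* $S_i=(Y_{i-1},X_i,Y_i)$ form a stationary sequence, and each has the law of $(Y',X,Y)$. Write

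$$
a_i=\|X_i-Y_i\|,\qquad b_i=\|X_i-Y_{i-1}\|.
$$

**Step 1: Recurrence.** Put $g_0=g(\varepsilon,\varepsilon/8)$ and $h=g_0/6$. Let $E$ be the set of $g_0$-good triples of size at least $\varepsilon$. By the hypothesis and Lemma EC.2, $\mathbb P(S_1\in E)>7\varepsilon/8$.

Partition $E$ into countably many Borel cells, each of diameter at most $h$ in each of the three coordinates. For any cell $F$,

$$
\mathbb P(S_1\in F,\ S_2,\dots,S_N\notin F)\le\min\{\mathbb P(S_1\in F),\,1/N\}.
$$

Indeed, the $N$ events specifying the time of the last visit to $F$ in $\{1,\dots,N\}$ are disjoint. By stationarity, each is at least as likely as the event on the left.

By dominated convergence, we can choose $N\ge2$ so that these probabilities sum to at most $\varepsilon/8$ over all cells. With probability greater than $3\varepsilon/4$, the following then holds.

(a) For some $n\in\{2,\dots,N\}$, the steps $S_1$ and $S_n$ lie in the same cell of $E$.

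**Step 2: Separation of scales.** Set $\theta=\varepsilon/(8N)$ and $J=\lceil1/\theta\rceil$, and define

$$
s_0=g_0,\qquad s_{j+1}=\frac{g(s_j,\theta)}{16N}.
$$

The intervals $(s_{j+1},s_j)$ are disjoint. Hence, for some $0\le j<J$, the size of $S_1$ lies in $(s_{j+1},s_j)$ with probability at most $\theta$. Fix this $j$, and write $g=g(s_j,\theta)$ and $s=s_{j+1}$. Then

$$
16Ns=g\le s_j\le g_0\le\varepsilon .
$$

Call a step *short* if its size is at most $s$, and *long* if its size is at least $s_j$.

Let $B(x_0,y_0)=\{(x,y):\|x-x_0\|\le s,\ \|y-y_0\|\le s\}$. A random point lies in the support of its law almost surely. So there is $\beta\in(0,1)$ such that each of the inequalities in (c) below fails, for a given $i$, with probability at most $\theta$.

By a union bound, outside an event of probability $4N\theta=\varepsilon/2$, the following hold for all $i\le N$.

(b) The step $S_i$ is either short, or long and $g$-good.

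(c) $\gamma(B(X_i,Y_i))\ge\beta$ and $\gamma'(B(X_i,Y_{i-1}))\ge\beta$.

Fix a realization that satisfies (a), (b) and (c). The rest of the construction is deterministic.

**Step 3: Choosing the plan to attack.** Steps $1$ and $n$ are long. Define

$$
a^*=\max\{a_i:\ 1\le i\le n-1,\ S_i\text{ long}\},\qquad b^*=\max\{b_i:\ 2\le i\le n,\ S_i\text{ long}\}.
$$

Reversing the sequence $Y_0,X_1,\dots,X_n,Y_n$ and exchanging $\gamma$ with $\gamma'$ preserves (a)–(c) for these $n$ steps, and exchanges $a^*$ with $b^*$. We may therefore assume $a^*\ge b^*$, and we attack $\gamma$.

Let $1=i_1<\dots<i_L\le n-1$ be the indices of the long steps before $n$, and set $i_0=i_L$. All other steps before $n$ are short. Hence

$$
\|Y_{i_l-1}-Y_{i_{l-1}}\|\le Ns\quad\text{and}\quad b_{i_l}\le a^*\qquad\text{for }2\le l\le L. \tag{5}
$$

For $l=1$, property (a) gives $\|Y_0-Y_{n-1}\|\le h$ and $b_1\le b_n+2h$. Hence

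$$
\|Y_{i_1-1}-Y_{i_0}\|\le Ns+h\quad\text{and}\quad b_{i_1}\le a^*+2h. \tag{6}
$$

**Step 4: The attack.** Put $g_1=g_0$, and $g_l=g$ for $l\ge2$. Let $\mathcal Z$ be the product set of all tuples $(w_1,z_1,\dots,w_L,z_L)$ with

$$
w_l=(u_l,v_l)\in H_{g_l}(X_{i_l},Y_{i_l-1}),\qquad z_l=(x_l,y_l)\in B(X_{i_l},Y_{i_l}).
$$

By (a)–(c), $\gamma^{\otimes2L}(\mathcal Z)\ge(g\beta)^N$.

Fix a tuple in $\mathcal Z$, and set $t=\max\{a^*,\max_l\|u_l-v_l\|\}$. The longest pair in the tuple has length at least $t-2s$. Its links are $(u_l,y_{l-1})$ and $(x_l,v_l)$, where $y_0=y_L$.

For $l\ge2$, the definition of $H_g$ and (5) give

$$
\|u_l-Y_{i_l-1}\|\le t-g,\qquad\|X_{i_l}-v_l\|\le t-g.
$$

By the triangle inequality and (5), both links with index $l$ have length at most $t-g+(N+1)s$. For $l=1$, the same computation with (6) gives the bound

$$
t+3h-g_0+(N+1)s\le t-\frac g2+(N+1)s.
$$

Consequently, everywhere on $\mathcal Z$,

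$$
V_{2L}\ge\frac g2-(N+3)s\ge\frac g4.
$$

Take $k=2L$ and $\alpha=(g\beta/4)^N$, and let $\mathbb Q$ be $\gamma^{\otimes k}$ conditioned on $\mathcal Z$. Then $k\le2N\le1/\alpha$, $\mathbb Q\le\alpha^{-1}\gamma^{\otimes k}$, and $\mathbb E_{\mathbb Q}[V_k]\ge g/4\ge\alpha$. This proves (I).

**Step 5: Size of the constants.** Under Assumption 2, $g(r,\theta)=c(r\theta)^{A_1}$. Step 1 needs at most $Ch^{-3d}$ cells, so we can take $N\le C\varepsilon^{-A_2}$. Then $J\le C\varepsilon^{-A_2-1}$. The recursion in Step 2 gives

$$
\log(1/s_{j+1})\le A_1\log(1/s_j)+C\log(2/\varepsilon),
$$

and hence $\log(1/s)\le C(A_1+1)^J\log(2/\varepsilon)$.

To choose $\beta$, partition $\mathbb B_1\times\mathbb B_1$ into at most $Cs^{-2d}$ cells of diameter at most $s$ in each coordinate. The cells of mass below $c\theta s^{2d}$ have total mass at most $\theta$, so $\beta=c\theta s^{2d}$ is admissible. Therefore

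$$
\log(1/\alpha)\le CN\big(\log(1/s)+\log(1/\theta)\big)\le\exp(C\varepsilon^{-A}).
$$

This proves (II). ∎

*Proof of Theorem 2.* Let $\gamma,\gamma'\in\Gamma(\mu,\nu)$ be ∞-CM. By (1), all their regularized violations vanish. Theorem 1 then gives $\mathbb P(\|Y-Y'\|\ge\varepsilon)\le\varepsilon$ for every $\varepsilon\in(0,1)$, so $Y=Y'$ almost surely. Since $Y$ and $Y'$ are independent given $X$, the measures $\gamma_x$ and $\gamma'_x$ are the same Dirac mass for $\mu$-almost every $x$. This proves uniqueness and the representation by a map.

For existence we follow [5]. If the supports are compact, rescale them into $\mathbb B_1$ and take a weak cluster point of the plans $\gamma_p$ as $p\to\infty$. By Proposition 1(I), whose proof is independent of this theorem, the limit satisfies $\mathbb E[V_k]=0$ for all $k$. It is ∞-CM because $V_k$ is continuous. This step uses no assumption on the source.

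In general, approximate $\mu$ and $\nu$ weakly by compactly supported measures. The corresponding ∞-CM plans are tight, and any cluster point $\gamma$ lies in $\Gamma(\mu,\nu)$. The set $\{V_k>0\}$ is open, so it is $\gamma^{\otimes k}$-null by the portmanteau theorem. Hence $\gamma$ is ∞-CM. ∎

## EC.3. Proofs of Technical Results in Section 3

*Proof of Theorem 3.* (I) Let $\gamma^n\in\Gamma(\mu,\nu)$ be $\delta_n$-monotone, with $\delta_n\to0$. Every weak cluster point satisfies $\mathbb E[V_k]=0$ for all $k$, and so is ∞-CM. By Theorem 2, $\gamma^n\to(\mathrm{id},T_\nu)_\#\mu$ weakly. For any continuous map $f$,

$$
\int\|y-T_\nu(x)\|\,d\gamma^n\le\int\|y-f(x)\|\,d\gamma^n+\|f-T_\nu\|_{L^1(\mu)}\ \longrightarrow\ 2\|f-T_\nu\|_{L^1(\mu)}.
$$

The limit can be made arbitrarily small by the choice of $f$.

(II) Let $\gamma$ be $\delta$-monotone, and suppose that $\Delta=\int|y-T_\nu(x)|\,d\gamma>0$. Put $\gamma'=(\mathrm{id},T_\nu)_\#\mu$ and $\varepsilon=\Delta/4\le1/2$. Since

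$$
\Delta=\mathbb E|Y-Y'|\le\varepsilon+2\,\mathbb P(|Y-Y'|\ge\varepsilon),
$$

the hypothesis of Theorem 1 holds. The regularized violations of $\gamma'$ vanish, so (1) gives

$$
\alpha\le\mathcal R_{k,\alpha}(\gamma)\le k\delta/\alpha\le\delta/\alpha^2.
$$

Thus $\delta\ge\alpha^3\ge\exp(-3\exp(C\varepsilon^{-A}))$. Solving for $\varepsilon$ proves the claim with $\kappa=1/A$. ∎

*Proof of Proposition 1.* Since $V_1=0$, fix $k\ge2$. Define

$$
U=\sum_i\|x_i-y_i\|^p-\sum_i\|x_{i+1}-y_i\|^p.
$$

Let $a\le2$ and $b$ be the lengths of the longest pair and the longest link. Then $a^p\le kb^p+U_+$, so $k^{-1/p}a\le b+(U_+/k)^{1/p}$. This gives

$$
V_k\le\frac{2\log k}{p}+(U_+/k)^{1/p}. \tag{7}
$$

(I) The support of an optimal plan for a continuous cost on a compact set is cyclically monotone for that cost. Hence $U\le0$ on $(\operatorname{supp}\gamma_p)^k$, and (7) proves the claim.

(II) Put $\pi=\mu\otimes\nu$ and $\zeta=d\gamma_{p,\eta}/d\pi$. Let $\mathcal A$ be the set of tuples such that

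$$
U>k\eta\Phi(\sigma),\qquad\zeta(x_i,y_i)\ge\sigma\ \text{ and }\ \zeta(x_{i+1},y_i)\le1/\sigma\ \text{ for all }i.
$$

We claim that $\pi^{\otimes k}(\mathcal A)=0$.

Push $\mathbf 1_{\mathcal A}\,\pi^{\otimes k}$ forward by each of the $k$ maps onto a pair $(x_i,y_i)$, and let $h^-$ be the density of the sum with respect to $\pi$. Define $h^+$ in the same way using the links. Then $0\le h^\pm\le k$, and the measures $h^+\pi$ and $h^-\pi$ have the same marginals. Moreover, $h^-$ vanishes on $\{\zeta<\sigma\}$ and $h^+$ vanishes on $\{\zeta>1/\sigma\}$.

With $\tau=\sigma/(2k)$, the function $\tilde\zeta=\zeta-\tau h^-+\tau h^+$ is therefore the density of a plan in $\Gamma(\mu,\nu)$. Applying convexity first to the subtraction and then to the addition gives

$$
\phi(\tilde\zeta)-\phi(\zeta)\le\tau h^+\phi'(2/\sigma)-\tau h^-\phi'(\sigma/2).
$$

The objective thus changes by at most $\tau\int_{\mathcal A}(k\eta\Phi(\sigma)-U)\,d\pi^{\otimes k}$. This is negative unless $\mathcal A$ is null, which proves the claim.

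Under $\gamma_{p,\eta}^{\otimes k}$, each pair has $\zeta<\sigma$ with probability at most $\sigma$. Each link has law $\pi$, so it has $\zeta>1/\sigma$ with probability at most $\sigma$ by Markov's inequality. Hence $U\le k\eta\Phi(\sigma)$ outside an event of probability $2k\sigma$. Since $V_k\le2$, inequality (7) gives

$$
\mathbb E[V_k]\le\frac{2\log k}{p}+(\eta\Phi(\sigma))^{1/p}+4k\sigma\le k\delta.
$$

(III) Glue $\tilde\gamma$ to $\mathcal W_1$-optimal couplings of $(\mu,\tilde\mu)$ and $(\tilde\nu,\nu)$. This gives $(X,\tilde X,\tilde Y,Y)$ with the stated expected distance. Take $k$ independent copies. The violation of the pairs $(\tilde X_i,\tilde Y_i)$ is zero almost surely. The violation of the pairs $(X_i,Y_i)$ is therefore at most

$$
2\sum_i\big(\|X_i-\tilde X_i\|+\|Y_i-\tilde Y_i\|\big),
$$

which has expectation $2kw$. ∎

## EC.4. Proof of Technical Result in Section 4

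*Proof of Theorem 4.* **Step 1: One block.** Fix $n\ge1$. Define the target points

$$
q_0=0,\qquad q_m=\rho_m\Big(1,-\frac mn\Big)\ \text{ with }\ \rho_m=\frac{2^{m-n}}{32n},\qquad 1\le m\le n.
$$

For $1\le j\le n+1$, define the source region

$$
P_j=\Big\{x=h\Big(\frac{j+\xi}{n},1\Big):\ h>0,\ \ \xi\in\big[\tfrac12,1\big],\ \ 1-\frac j{4n}\le|x|\le1-\frac j{4n}+\frac1{8n}\Big\}.
$$

These regions are disjoint subsets of $\mathbb B_1$, and each has area at least $1/(320n^2)$. Their radial gaps are at least $1/(8n)>2\max_m|q_m|$. Hence

$$
|x-q_m|>|x'-q_{m'}|\qquad\text{for all }x\in P_j,\ x'\in P_{j'},\ j<j',\text{ and all }m,m'. \tag{8}
$$

For $x\in P_j$ with $j\le n$, we have $h\ge1/5$ and

$$
f_m:=|x|^2-|x-q_m|^2=\frac{2h\rho_m(j+\xi-m)}{n}-|q_m|^2,\qquad1\le m\le n.
$$

This formula gives three facts:

- $f_m\le0$ for $m>j$.
- $f_j\ge\rho_j(h/n-2\rho_j)\ge0$.
- If $j\ge2$, then $f_{j-1}-f_j=2h\rho_{j-1}(1-\xi)/n+|q_j|^2-|q_{j-1}|^2\ge0$.

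Therefore, for $x\in P_j$ with $j\le n$,

$$
|x-q_j|\le|x-q_m|\ \text{ for }m=0\text{ and }m>j,\qquad|x-q_{j-1}|\le|x-q_j|\ \text{ if }j\ge2. \tag{9}
$$

**Step 2: The measures.** Scale block $n$ by $\ell_n=1/(20n^2)$ and translate it by $(1/(2n),0)$. The block then lies in $\mathbb B_1$, has diameter at most $2\ell_n$, and is at distance at least $3\ell_n$ from every other block.

Let $\mu$ place mass $w_n=c_0\ell_n^2/n^2$ uniformly on each source region of block $n$, for every $n$, where $c_0$ normalizes the total mass. The area bound shows that $\mu$ has a bounded density.

Define two maps $T,\tilde T$ that equal the identity outside block $n$. Inside block $n$, set

$$
T|_{P_j}=q_j\ \ (j\le n),\quad T|_{P_{n+1}}=q_0;\qquad\qquad \tilde T|_{P_1}=q_1,\quad\tilde T|_{P_j}=q_{j-1}\ \ (j\ge2).
$$

Let $\nu_n=T_\#\mu$ and $\tilde\nu_n=\tilde T_\#\mu$. The second measure is obtained from the first by moving the atom at $q_0$ to $q_1$. In terms of the unscaled points,

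$$
\mathcal W_\infty(\nu_n,\tilde\nu_n)\le\ell_n|q_1|\le2^{-n},\qquad\|T-\tilde T\|_{L^1(\mu)}\ge w_n\ell_n|q_n|\ge c\,n^{-9}.
$$

**Step 3: Both maps are ∞-CM.** Take a tuple in the support of either plan. If it contains no pair from block $n$, all its pairs have length zero and $V_k=0$.

Otherwise, let $j$ be the least index such that the tuple has a source point in the region $P_j$ of block $n$. By (8), a longest pair $(x_i,y_i)$ has $x_i\in P_j$. The point $y_{i-1}$ either lies outside block $n$ or is the target assigned to some $P_{j'}$ with $j'\ge j$.

In the first case, the separation of the blocks gives $|x_i-y_{i-1}|\ge|x_i-y_i|$. In the second case the same inequality follows from (9), or from $y_{i-1}=y_i$ if $j=n+1$. Hence $V_k=0$.

By Theorem 2, $T=T_{\nu_n}$ and $\tilde T=T_{\tilde\nu_n}$ almost everywhere, and the estimates in Step 2 prove the theorem. ∎
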